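# A Short Proof That the Chi-squared and Mutual Information Metrics Agree on a Class of Dependence Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In pattern recognition, a discrete distribution is often approximated by a dependence tree whose edges are selected by mutual information. Valiveti and Oommen proposed a cheaper chi-squared metric and proved two theorems about it for non-constant binary features. First, for distinct features, the partial derivatives of the two metrics with respect to the joint probabilities agree in sign. Second, the metrics select the same trees when all the pairwise distributions lie in a certain one-parameter family. This paper gives short, self-contained proofs of both theorems. The first follows from the formula for the variance of a two-valued random variable, and the second from convexity. We also show that the first theorem extends neither to arbitrary perturbations nor, as had been conjectured, to features with more than two values.

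**Keywords:** Dependence trees, chi-squared statistic, mutual information, contingency tables, maximum spanning trees.

## 1 Introduction

A classifier that works with a vector $\mathbf X=[x_1,\ldots,x_N]^T$ of discrete features needs a model of its distribution $P$ within each class. The full distribution has exponentially many parameters, so it is usually replaced by a simpler distribution $Q$. The resulting loss is measured by

$$I(P,Q)=\sum_{\mathbf X}P(\mathbf X)\log\frac{P(\mathbf X)}{Q(\mathbf X)}. \tag{1}$$

Logarithms are natural, and $0\log 0=0$. Gibbs' inequality states that $I(P,Q)\ge0$, with equality exactly when $P=Q$.

The same measure quantifies the dependence between two features. Arrange the probabilities $p_{\alpha\beta}=\Pr(x_i=\alpha,x_j=\beta)$ in a table with row sums $\mu_\alpha$ and column sums $\nu_\beta$. The mutual information of the pair is

$$I^*(x_i,x_j)=\sum_{\alpha,\beta}p_{\alpha\beta}\log\frac{p_{\alpha\beta}}{\mu_\alpha\nu_\beta}. \tag{2}$$

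Throughout, all row and column sums are assumed to be positive. For binary features, this says that neither feature is constant.

### 1.1 Earlier Techniques

Chow and Liu [5] showed that the best approximation built on a tree comes from a maximum spanning tree (MST) for the weights $I^*$. Valiveti and Oommen [9] replaced $I^*$ by a chi-squared metric $I_\chi$, which needs no logarithms. They supported this choice with a local theorem and a global theorem. We prove both, and keep their numbering.

The local theorem (Theorem 1) says that the two metrics rise and fall together for distinct binary features. The sense established in [9] is that their partial derivatives with respect to $p_{00}$, $p_{01}$ and $p_{10}$ agree in sign, with $p_{11}$ absorbing the change. This qualification is necessary, as Example 1 will show. The proof in [9] expands one derivative term by term and factors it with the help of five auxiliary determinant identities. The other two derivatives are stated without derivation. We know of no other proof, although we have not consulted the later journal article [10].

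Our proof obtains all these formulas at once, with no division into cases. It starts from the derivative of $I_\chi$ with respect to one cell, a routine calculation familiar from large-sample theory [3, Ch. 11]. The simplification comes from reading two terms of that derivative as variances of two-valued variables. Such a variance factors, a standard fact which is the equality case of the Bhatia–Davis inequality [2].

The global theorem (Theorem 2) says that the metrics select the same trees within a restricted family of distributions. It rests on the monotonicity of both metrics when the marginals are fixed, which is proved in [9] by computing and simplifying two more derivatives. Hasenclever and Scholz [7, §3.2 and Proposition 5] obtain this monotonicity more briefly, again by differentiating $I^*$. We treat both metrics with one inequality and no differentiation, using a standard convexity property (see [6, §2.7]). The last step, from equally ordered edges to equal trees, is the idea used in [9]; see also [4, Lemma 6].

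The classical approximation $2I^*\approx I_\chi$, recently revisited in [8], applies near independence and is not used here.

Section 2 recalls the method of Chow and Liu. Section 3 proves the two theorems. Section 4 gives two examples that mark the limits of the local theorem.

## 2 Dependence Tree Approximation

Let $\tau$ be a spanning tree on the features. Choose a root, and let $j(i)$ be the parent of node $i$. A distribution $Q$ is *based on* $\tau$ if

$$Q(\mathbf X)=\prod_{i=1}^N Q(x_i\mid x_{j(i)}), \tag{3}$$

where the factor at the root is unconditional. Write $P_\tau$ for the distribution of this form whose factors are the conditional probabilities of $P$.

**Theorem 0** (Chow and Liu [5])

The distribution $P_\tau$ minimizes $I(P,Q)$ over all tree-based $Q$ if and only if $\tau$ is an MST for $I^*$. If $P$ is the empirical distribution of independent samples, these trees are exactly the maximum likelihood trees.

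We also use the standard *path criterion* [1, Ch. 13]: a spanning tree is an MST if and only if no edge outside it is heavier than any edge on the tree path joining its endpoints. Thus the set of MSTs depends only on the ordering of the edge weights.

Both facts are proved in the Appendix for completeness.

## 3 The $\chi^2$ Metric

The metric studied in [9] is

$$I_\chi(x_i,x_j)=\sum_{\alpha,\beta}\frac{(p_{\alpha\beta}-\mu_\alpha\nu_\beta)^2}{\mu_\alpha\nu_\beta}. \tag{4}$$

Like $I^*$, it is zero for independent features and positive otherwise. Expanding (2) and (4) gives

$$I^*=\sum p_{\alpha\beta}\log p_{\alpha\beta}-\sum\mu_\alpha\log\mu_\alpha-\sum\nu_\beta\log\nu_\beta,\qquad I_\chi=\sum\frac{p_{\alpha\beta}^2}{\mu_\alpha\nu_\beta}-1. \tag{5}$$

For a cell $u=(\alpha,\beta)$, put $r_u=p_u/(\mu_\alpha\nu_\beta)$, as in [9], and let $s_u=r_u-1$. Each row and each column of the matrix $s$ has weighted mean zero:

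$$\sum_\beta\nu_\beta s_{\alpha\beta}=0,\qquad \sum_\alpha\mu_\alpha s_{\alpha\beta}=0. \tag{6}$$

Denote the corresponding variances by $V_\alpha=\sum_\beta\nu_\beta s_{\alpha\beta}^2$ and $W_\beta=\sum_\alpha\mu_\alpha s_{\alpha\beta}^2$.

A *transfer* from a cell $v$ to a cell $u$ replaces $p_u,p_v$ by $p_u+t,\ p_v-t$ and leaves the other entries alone. The three partial derivatives of [9] are the derivatives along the transfers from $v=(1,1)$.

**Theorem 1**

Let $x_i,x_j$ be non-constant binary features, and let $u,v,w,z$ be the four cells in any order. Along the transfer from $v$ to $u$, wherever $p_u,p_v>0$,

$$\frac{dI^*}{dt}=\log\frac{r_u}{r_v},\qquad \frac{dI_\chi}{dt}=(r_u-r_v)(r_w+r_z). \tag{7}$$

Consequently, unless $p_w=p_z=0$, the derivatives have the same sign, and $I_\chi$ increases (decreases) along the transfer exactly where $I^*$ does.

**Proof:**

Regard the expressions in (5) as functions of unconstrained entries, with $\mu$ and $\nu$ their row and column sums. Then $d/dt=\partial_u-\partial_v$, where $\partial_u=\partial/\partial p_u$. Since $\partial_uI^*=\log r_u-1$, the first formula follows. For $u=(\alpha,\beta)$, differentiating $I_\chi$ and using (6) gives

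$$\partial_uI_\chi=2r_u-\sum_\gamma\nu_\gamma r_{\alpha\gamma}^2-\sum_\gamma\mu_\gamma r_{\gamma\beta}^2=2s_u-V_\alpha-W_\beta. \tag{8}$$

A random variable $Y$ with mean zero and values in $\{y,y'\}$ has variance $-yy'$, as one sees by averaging $(Y-y)(Y-y')=0$. Hence $V_\alpha=-s_us_{u'}$ and $W_\beta=-s_us_{u''}$, where $u'$ and $u''$ are the other cells in the row and column of $u$. Therefore

$$\partial_uI_\chi=s_u(2+s_{u'}+s_{u''}).$$

By (6), the matrix $s$ is singular. Its two diagonals thus have the same product $\kappa=s_{00}s_{11}=s_{01}s_{10}$. Adding $\kappa$ brings the cell opposite $u$ into the bracket:

$$\partial_uI_\chi+\kappa=s_u(2+s_v+s_w+s_z)=s_us_v+s_u(r_w+r_z).$$

Exchange $u$ and $v$, and subtract. Since $s_u-s_v=r_u-r_v$, this gives the second formula. □

**Remark:**

All the cases of [9] are covered. For $v=(1,1)$ and non-constant features, the exception $p_w=p_z=0$ can occur only when $u=(0,0)$. It then means that $x_i=x_j$, so the features are not distinct.

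If exactly one of $p_u,p_v$ is zero, continuity and the mean value theorem give (7) for the one-sided derivatives. The derivative of $I^*$ is then infinite, and the signs still agree. If both are zero, no transfer is possible.

We now turn to the global result, whose proof is independent of Theorem 1. Following [9], consider the tables

$$p(\lambda)=\begin{pmatrix}a-\lambda&b+\lambda\\ c+\lambda&d-\lambda\end{pmatrix},\qquad a+b+c+d=1,\quad ad=bc,\quad 0\le\lambda\le\min(a,d). \tag{9}$$

**Lemma 1**

For fixed $a,b,c,d$ with positive row and column sums, both $I^*$ and $I_\chi$ are strictly increasing functions of $\lambda$ on the family (9).

**Proof:**

The marginals do not depend on $\lambda$, and $p(0)$ is their product because it has rank one and total mass one. Let $F(\lambda)$ be either metric. Then $F(0)=0$, and $F(\lambda)>0$ for $\lambda>0$. Since $y\log y$ and $y^2$ are convex, (5) shows that $F$ is convex. Thus, for $0\le\lambda<\lambda'$,

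$$F(\lambda)\le\frac{\lambda}{\lambda'}F(\lambda')<F(\lambda').\qquad\square$$

**Theorem 2**

Let the features be binary and non-constant. Suppose that every pair $x_i,x_j$ has a table $p(\lambda_{ij})$ of the form (9), with the same $a,b,c,d$ for all pairs. Then $I_\chi$ and $I^*$ have exactly the same MSTs.

In particular, any tree $\tau$ selected by $I_\chi$ minimizes $I(P,P_\tau)$, and it is the tree selected by $I^*$ whenever the latter is unique. If $P$ is an empirical distribution, $\tau$ is a maximum likelihood tree.

**Proof:**

By Lemma 1, each metric orders the edges as the numbers $\lambda_{ij}$ do, including ties. The path criterion therefore gives the same MSTs for both. The remaining assertions follow from Theorem 0. □

## 4 Counterexamples

Theorem 1 concerns transfers between two cells, and it concerns binary features. Neither restriction can be dropped.

**Example 1** (arbitrary perturbations)

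Take $p_{00}=p_{01}=p_{10}=t$ and $p_{11}=1-3t$, with $0<t<1/4$. Both marginals are $(2t,1-2t)$, and each entry differs from the product of its marginals by $\pm t(1-4t)$. Hence

$$I_\chi=\left(\frac{1-4t}{2-4t}\right)^2,$$

whose derivative is negative throughout the interval. However, $I^*$ is positive and tends to $0$ as $t\to0$, so its derivative is positive somewhere. For instance, at $t=1/16$, summing (7) over the three transfers from $(1,1)$ gives

$$\frac{dI^*}{dt}=\log\frac{2401}{2197}>0,\qquad \frac{dI_\chi}{dt}=-\frac{384}{343}<0.$$

**Example 2** (more than two values)

It is conjectured in [9, §§3 and 5] that the local theorem remains true for non-binary features. Consider

$$p=\frac1{60}\begin{pmatrix}7&1&12\\13&19&8\end{pmatrix},\qquad\text{for which}\qquad s=\frac1{40}\begin{pmatrix}2&-34&32\\-1&17&-16\end{pmatrix}.$$

Each column sum of $p$ is $1/3$, so $V_0=91/200$ and $V_1=91/800$. The derivations of (8) and of the first formula in (7) hold for tables of any size. For the transfer from $(1,0)$ to $(0,0)$ the column variances cancel, and we obtain

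$$\frac{dI^*}{dt}=\log\frac{14}{13}>0,\qquad \frac{dI_\chi}{dt}=\frac3{20}-\frac{91}{200}+\frac{91}{800}=-\frac{153}{800}<0.$$

Splitting a row or column of $p$ into two equal halves only duplicates the corresponding values of $r$, $s$, $V$ and $W$. By repeated splitting, and transposition if necessary, the conjecture fails for $k\times l$ tables whenever $k,l\ge2$ and $(k,l)\ne(2,2)$.

## 5 Conclusion

Both theorems of Valiveti and Oommen have short explanations. The local theorem holds because the derivative of $I_\chi$ involves a row variance and a column variance, and these factor when the features are binary. For larger tables the same variances can reverse the sign of the derivative. The global theorem holds because, on the family (9), each metric is a nonnegative convex function that vanishes only at $\lambda=0$.

## References

[1] R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

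[2] R. Bhatia and C. Davis, "A Better Bound on the Variance", *American Mathematical Monthly*, Vol. 107, 2000, pp. 353-357.

[3] Y.M.M. Bishop, S.E. Fienberg and P.W. Holland, *Discrete Multivariate Analysis: Theory and Practice*, MIT Press, 1975.

[4] M.J. Choi, V.Y.F. Tan, A. Anandkumar and A.S. Willsky, "Learning Latent Tree Graphical Models", arXiv:1009.2722, 2010.

[5] C.K. Chow and C.N. Liu, "Approximating Discrete Probability Distributions with Dependence Trees", *IEEE Trans. on Information Theory*, Vol. IT-14, 1968, pp. 462-467.

[6] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[7] D. Hasenclever and M. Scholz, "Comparing Measures of Association in 2x2 Probability Tables", arXiv:1302.6161, 2013.

[8] M. Marinescu, "Mutual Information Second Order Expansion Is the Pearson's Chi-square Statistic", arXiv:2607.18425, 2026.

[9] R.S. Valiveti and B.J. Oommen, "The Use of Chi-squared Statistics in Determining Dependence Trees", Technical Report SCS-TR-153, Carleton University, March 1989.

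[10] R.S. Valiveti and B.J. Oommen, "On Using the Chi-squared Metric for Determining Stochastic Dependence", *Pattern Recognition*, Vol. 25, 1992, pp. 1389-1400.

## Appendix

These are the standard proofs of the two classical facts quoted in Section 2.

**Proof of Theorem 0**

Let $Q$ be based on $\tau$, and let $E$ denote expectation under $P$. Applying Gibbs' inequality to each conditional distribution in (3) gives

$$E\log Q(\mathbf X)\le\sum_iE\log P(x_i\mid x_{j(i)})=\sum_{\{i,j\}\in\tau}I^*(x_i,x_j)+\sum_iE\log P(x_i),$$

with equality for $Q=P_\tau$. The last sum does not depend on $\tau$. Hence $P_\tau$ maximizes $E\log Q$ over all tree-based $Q$ exactly when $\tau$ is an MST. Finally, $I(P,Q)=E\log P-E\log Q$, and the log-likelihood of $n$ independent samples with empirical distribution $P$ is $nE\log Q$. □

**Proof of the path criterion**

If an edge outside $\tau$ is heavier than an edge on its tree path, exchanging the two gives a heavier spanning tree.

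Conversely, suppose that $\tau$ satisfies the criterion, and choose an MST $\tau'$ sharing as many edges with $\tau$ as possible. Suppose that some edge $e$ lies in $\tau'$ but not in $\tau$. The path in $\tau$ between the endpoints of $e$ contains an edge $f$ joining the two components of $\tau'-e$, and $f$ is at least as heavy as $e$. Then $\tau'-e+f$ is an MST sharing more edges with $\tau$, a contradiction. Hence $\tau=\tau'$. □
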